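\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\act}{\operatorname{Act}}
\newcommand{\rec}{\operatorname{Rec}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gfree}{\Gamma_{\textup{free}}}
\newcommand{\Gcoll}{\Gamma_{\textup{coll}}}
\newcommand{\Gfix}{\Gamma_{\textup{fixed}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
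\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[theorem]{Example}

\title{Scheduled broadcast gossip averaging: the price of interference on symmetric networks is polylogarithmic in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much slower distributed averaging must be when simultaneous messages to a node destroy each other. We consider connected symmetric graphs with $N$ nodes and degrees at most $\Delta$, and algorithms which multiply the state by i.i.d.\ stochastic matrices with symmetric mean. The price of interference of a graph is the ratio between the best mean square convergence speeds without and with collisions. If the nodes broadcast independently with fixed probabilities, even node-dependent ones, the worst-case loss is of order $\Delta$. We prove that, when the probabilities follow a common random schedule designed from the graph, the loss is $O(\log^3\Delta)$ on every graph, whatever its size. The exponent $3$ is optimal: on suitable graphs the price is at least of order $(\log\Delta/\log\log\Delta)^3$. A variant of the algorithm, which groups the time slots into frames, has the same guaranteed speed and converges to an unbiased estimate of the average, with mean square error at most $2\Delta/N$ times the initial empirical variance.
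\end{abstract}

\section{Introduction}
A consensus algorithm computes the average of data scattered over a network by letting each node repeatedly mix its value with those of its neighbors. In the usual theory, all messages of one iteration are delivered at once. A radio network does not work in this way: a node decodes a message only if it is silent and exactly one of its neighbors is transmitting. Delivering all messages then takes at least as many time slots as the largest degree $\Delta$.

Frasca and Fagnani~\cite{FF} proposed to accept collisions instead of avoiding them. In their Collision Broadcast Gossip Algorithm (CBGA), every node transmits with probability $p$, and a node which decodes a value moves towards it. They asked whether interference degrades the speed and the precision of averaging. Their analysis on Abelian Cayley graphs suggested that broadcast gossip is robust, and they left open the case of networks without symmetries and of non-uniform broadcasting probabilities. Behind that problem lies a question which does not refer to a particular algorithm: {\em how much speed has to be given up because of collisions, on an arbitrary network?}

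We answer this question for connected symmetric graphs, in the collision model of~\cite{FF}. We compare the fastest algorithm which respects collisions with the fastest algorithm which is free to use all edges at every step. Both are sought among the iterations by i.i.d.\ stochastic matrices with symmetric mean, and we call the ratio of their speeds the {\em price of interference}. With independent transmissions and fixed probabilities, the worst-case loss is of order $\Delta$, however the probabilities are tuned.

The first contribution of this paper is that this loss can be made exponentially smaller. If the broadcasting probabilities depend on the node and on a common random schedule, the loss is $O(\log^3\Delta)$ on every graph (Theorem~\ref{th:upper}). In fact, the whole quadratic form of any symmetric consensus matrix can be reproduced from below within this factor. A message still consists of one real number, and a node needs no acknowledgement, no collision detection and no knowledge of the sender. On the other hand, the schedule is designed off-line from the graph, and the nodes share it together with a slot clock.

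The second contribution is that the cube is not an artifact of the proof. We construct graphs whose price of interference is at least of order $(\log\Delta/\log\log\Delta)^3$ (Theorem~\ref{th:lower}). Hence the worst-case price is $(\log\Delta)^{3+o(1)}$.

The third contribution concerns precision. By arranging the slots of the schedule into short frames, we keep the guarantee on the speed and obtain an unbiased limit, whose mean square error is at most $2\Delta/N$ times the initial empirical variance (Theorem~\ref{th:frames}). This is the order of the known bound for broadcast gossip without collisions~\cite{FH}. Thus, on all sequences of connected symmetric graphs with $\Delta=o(N)$, a single algorithm is both asymptotically unbiased and within a factor $O(\log^3\Delta)$ of the collision-free benchmark.

\subsection*{Related works}
Broadcast gossip without collisions was studied in~\cite{FZ,AYSS}. Its error on general balanced graphs was bounded by Frasca and Hendrickx~\cite{FH}, who also treated losses and interference in~\cite{FH2}. These two papers deal with accuracy rather than speed. We borrow from~\cite{FH} the idea of charging the fluctuations of the average to the decrease of the disagreement.

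The speed of consensus under interference has been analyzed on geometric networks, with transmissions separated in time or frequency~\cite{VHG,NBCA}. On general graphs, broadcast communication has recently been optimized for decentralized learning~\cite{PCL,NH}. For instance, \cite{PCL} samples collision-free sets of transmitters using common randomness, and tunes their distribution numerically. The simulation of one complete round of messages in a radio network is studied in~\cite{ABLP92}. We are not aware of an earlier guarantee for the speed of consensus under collisions which holds on all graphs and loses less than a factor of order $\Delta$.

The closest result in spirit is due to Attali, Parter, Peleg and Solomon~\cite{APPS}. They show that collisions reduce the vertex expansion of a graph by at most a logarithmic factor, and that this is tight. Their statement concerns one cut at a time and one direction of transmission. Averaging requires balanced exchanges, and cuts determine a spectral gap only up to a square. Theorem~\ref{th:lower} shows that the answer for averaging is indeed different. One of the three ingredients of our hard graphs is a version of their core graph, which in turn derives from~\cite{ABLP91}.

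Our benchmark is, up to a factor two, the gap of the fastest mixing Markov chain~\cite{BDX}, which also governs optimal pairwise gossip~\cite{BGPS}. Its dual description by Euclidean embeddings and matchings appears in~\cite{Roch,OZ}. Gaussian projections which lose a factor $\log\Delta$ are used in that context in~\cite{JPV,KLT}, and high-dimensional examples of such a loss are given in~\cite{KLT}. We also use two classical devices: dyadic transmission probabilities, as in the Decay protocol~\cite{BGI}, and alternating matrix scaling~\cite{SK}.

\subsection*{Paper structure}
Section~\ref{sec:statement} defines the price of interference and our algorithms, and Section~\ref{sec:tools} collects the tools. Fixed and scheduled probabilities are analyzed in Sections~\ref{sec:fixed} and~\ref{sec:scheduled}. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclusion} discusses limitations and open problems.

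\subsection*{Notations and preliminaries}
Throughout, $\G=(\V,\E)$ is a connected symmetric graph with $N\ge2$ nodes, and edges are unordered pairs $uv$. The integer $\Delta\ge4$ is an upper bound on the degrees, and
$$\ell=\lceil\log_2\Delta\rceil+1,\qquad \D=\{1,2^{-1},\dots,2^{1-\ell}\},\qquad K=2^{17}\ell^2 .$$
Thus $\ell\ge3$ and $\Delta\le2^{\ell-1}$. We write $\1$ for the all-ones vector, $^*$ for transposition, $\succeq$ for the semidefinite order, and $\Omega=I-N^{-1}\1\1^*$. A matrix is {\em adapted} to $\G$ if its non-zero off-diagonal entries correspond to edges.

Given nonnegative edge weights $w$, we let $L_w$ be their Laplacian matrix. For $f:\V\to\R^r$ we put
$$\Q_w(f)=\sum_{uv\in\E}w_{uv}\|f_u-f_v\|^2 .$$
If $X$ is the Gram matrix of the vectors $f_u$, then $\Q_w(f)=\trace(XL_w)$. A symmetric stochastic matrix $W$ adapted to $\G$ is identified with its off-diagonal entries, so that $L_W=I-W$. For any doubly stochastic $W$ we define
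$$\gamma(W)=\min\{x^*(I-W)x:\ \|x\|=1,\ \1^*x=0\}.$$
Finally, $\gamma_*$ is the maximum of $\gamma(W)$ over the symmetric stochastic matrices adapted to $\G$.

\section{Gossip algorithms over a collision channel}\label{sec:statement}
An {\em i.i.d.\ algorithm} is an iteration $x(t+1)=P(t)x(t)$, where the $P(t)$ are i.i.d.\ stochastic matrices adapted to $\G$. It is {\em symmetric} if $\bar P=\Exp[P(t)]$ is symmetric, in which case the average $\xave(t)=N^{-1}\1^*x(t)$ is preserved in expectation. As in~\cite{FZ,FF}, the disagreement and the rate of convergence are
$$d(t)=N^{-1}\|\Omega x(t)\|^2,\qquad R=\sup_{x(0)}\limsup_{t\to\infty}\Exp[d(t)]^{1/t}.$$

Let $\act\subseteq\V$ be the set of nodes which transmit in a slot. We say that $u$ {\em hears} $v$ if $u\notin\act$ and $v$ is the only neighbor of $u$ in $\act$. We then write $u\in\rec$ and $\sigma(u)=v$. A {\em collision algorithm} is an i.i.d.\ algorithm with
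$$P(t)=I+\sum_{u\in\rec}q_u\,e_u(e_{\sigma(u)}-e_u)^*,$$
where $e_u$ are the coordinate vectors, and where $\act$ and the weights $q_u\in[0,1]$ have an arbitrary joint distribution. It has {\em fixed probabilities} if the events $\{v\in\act\}$ are independent. The CBGA is the case in which, moreover, these events have equal probabilities and all weights equal one constant.

\begin{definition}
Let $\Gfree$, $\Gcoll$ and $\Gfix$ be the suprema of $1-R$ over, respectively, the symmetric i.i.d.\ algorithms, the symmetric collision algorithms, and the symmetric collision algorithms with fixed probabilities. The {\em price of interference} of $\G$ is $\Pi(\G)=\Gfree/\Gcoll$.
\end{definition}

Our algorithms are built from the following objects. Given disjoint sets $A,B\subseteq\V$ and $u\in A\cup B$, let $\neigh_u$ be the set of neighbors of $u$ which lie in the other one of the two sets.

\begin{definition}
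A {\em pattern} is a triple $\pi=(A,B,\lambda)$, with $A,B$ disjoint and $\lambda:A\cup B\to\D$, such that every {\em load}
$\kappa_u=\lambda_u\sum_{v\in\neigh_u}\lambda_v$
is at most $1$. Its weights are $w^\pi_{uv}=\lambda_u\lambda_v$ on the edges between $A$ and $B$, and zero on the other edges. We write $L_\pi$ and $\Q_\pi$ for $L_{w^\pi}$ and $\Q_{w^\pi}$.
\end{definition}

Given a pattern, a side $S\in\{A,B\}$ and $\theta\in\D$, the {\em slot} $(\pi,S,\theta)$ is played as follows. Each $v\in S$ transmits, independently, with probability $\theta\lambda_v/(1+\theta\lambda_v)$, and all other nodes are silent. The {\em listeners} are the nodes $u$ of the opposite side with $\lambda_u=\theta$. A listener which hears $v$ replaces $x_u$ by $(1-q_u)x_u+q_ux_v$, and no other state changes. For a listener $u$ and $v\in\neigh_u$,
\begin{equation}\label{eq:success}
\Pr[u\text{ hears }v]=s_u\,w^\pi_{uv},\qquad
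s_u:=\prod_{v'\in\neigh_u}\frac1{1+\lambda_u\lambda_{v'}}\ge e^{-\kappa_u}\ge e^{-1}.
\end{equation}
The factor $s_u$ does not depend on the sender, so the listener can compensate for it through its weight.

\bigskip\hrule\smallskip
\centerline{\textbf{Scheduled Broadcast Gossip Algorithm (SBGA)}}
\centerline{Parameter: a distribution $\nu$ on patterns}
\smallskip\hrule\smallskip
\noindent At every time step,
\begin{algorithmic}[1]
\STATE draw, independently, $\pi=(A,B,\lambda)$ from $\nu$, a uniform side $S$, and a uniform $\theta\in\D$, all common to the nodes
\STATE play the slot $(\pi,S,\theta)$ with $q_u=1/(6s_u)$
\end{algorithmic}
\smallskip\hrule\bigskip

In the SBGA, the common choice of the side can push many nodes in the same direction, and so displace the average. The next algorithm plays the two sides one after the other, with weights which make their effects cancel in the mean.

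\bigskip\hrule\smallskip
\centerline{\textbf{Framed Broadcast Gossip Algorithm (FBGA)}}
\centerline{Parameters: a distribution $\nu$ on patterns, $q\in(0,1]$}
\smallskip\hrule\smallskip
\noindent In every frame of $2\ell$ time steps,
\begin{algorithmic}[1]
\STATE draw a common $\pi=(A,B,\lambda)$ from $\nu$, independently of the past
\FOR{$\theta\in\D$}
\STATE play the slot $(\pi,A,\theta)$ with $q_u=q/\big(s_u(6+q\kappa_u)\big)$
\ENDFOR
\FOR{$\theta\in\D$}
\STATE play the slot $(\pi,B,\theta)$ with $q_u=q/(6s_u)$
\ENDFOR
\end{algorithmic}
\smallskip\hrule\bigskip

In both algorithms $q_u\le e/6<1/2$. The SBGA is a collision algorithm. Each node of $A\cup B$ listens in exactly one of the $2\ell$ slots of a pattern, so~\eqref{eq:success} gives
\begin{equation}\label{eq:mean}
I-\bar P=\frac1{12\ell}\sum_\pi\nu(\pi)L_\pi .
\end{equation}
In particular, the SBGA is symmetric. The whole difficulty lies in the choice of $\nu$.

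\section{Mathematical tools}\label{sec:tools}
This section relates the rate to the mean matrix, shows how to build patterns, and recalls a concentration inequality needed for the lower bound.

\subsection{Mean square analysis}
Let $P$ be a random matrix with mean $\bar P$, whose row $u$ is always of the form $(1-q_u)e_u^*+q_ue_v^*$, with a random node $v$ and a random $q_u\in[0,1/2]$. The identity $((1-q)a+qb)^2=(1-q)a^2+qb^2-q(1-q)(a-b)^2$ yields
\begin{equation}\label{eq:diss}
\Exp[(Px)_u^2]\le\sum_v\bar P_{uv}x_v^2-\frac12\sum_v\bar P_{uv}(x_u-x_v)^2 .
\end{equation}
The following estimates are of a standard kind, see~\cite{FZ,FH}.

\begin{lemma}\label{lem:msa}
\begin{enumerate}
\item[(i)] A symmetric i.i.d.\ algorithm has $1-R\le2\gamma(\bar P)$.
\item[(ii)] A symmetric collision algorithm with weights $q_u\le1/2$ has $\Exp[d(t)]\le(1-\gamma(\bar P))^td(0)$, hence $1-R\ge\gamma(\bar P)$.
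\item[(iii)] $\gamma_*/2\le\Gfree\le2\gamma_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $x(0)\perp\1$ be an eigenvector of $\bar P$ with eigenvalue $1-\gamma(\bar P)$. By Jensen's inequality, $\Exp[d(t)]\ge(1-\gamma(\bar P))^{2t}d(0)$.

For (ii), summing~\eqref{eq:diss} over $u$ gives $\Exp\|Px\|^2\le\|x\|^2-x^*(I-\bar P)x$. Apply this to $\Omega x(t)$, and note that $\|\Omega Px\|=\|\Omega P\Omega x\|\le\|P\Omega x\|$.

The upper bound in (iii) follows from (i). For the lower bound, take $P(t)=(I+W)/2$ with $\gamma(W)=\gamma_*$, which has $R=(1-\gamma_*/2)^2\le1-\gamma_*/2$.
\end{proof}

\subsection{Saturated patterns}
\begin{lemma}[Saturation]\label{lem:scaling}
For any disjoint $A,B\subseteq\V$, there is a pattern $(A,B,\lambda)$ in which every edge between $A$ and $B$ has an endpoint with load greater than $1/2$.
\end{lemma}
\begin{proof}
Given the values of $\lambda$ on one side, let each node $u$ of the other side respond with the largest $\lambda_u\in\D$ such that $\lambda_u\sum_{v\in\neigh_u}\lambda_v\le1$. Such a value exists because the sum is at most $\Delta\le2^{\ell-1}$. The response reverses the componentwise order, so two consecutive responses preserve it. Start from $\lambda\equiv1$ on $A$ and alternate. The values on $A$ never increase, and after at most $N\ell$ rounds each side is the response to the other.

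At this point all loads are at most $1$, and $\lambda_u<1$ implies $\kappa_u>1/2$ by maximality. If instead both ends of an edge between $A$ and $B$ have $\lambda=1$, their loads equal $1$.
\end{proof}

\subsection{Concentration on a discrete cube}
We use Maurey's inequality~\cite{Maurey}: if $\zeta$ is a standard Gaussian vector in $\R^k$ and $C$ is a Borel set, then $\Exp[\exp(\operatorname{dist}(\zeta,C)^2/4)]\le1/\Pr[\zeta\in C]$. In particular, the Gaussian measures of two sets at distance at least $s$ have product at most $e^{-s^2/4}$.

\begin{lemma}\label{lem:conc}
Let $k\ge3$ and $Q=\{0,\dots,k-1\}^k$. If $U,U'\subseteq Q$ are at Euclidean distance greater than $\rho:=3k\sqrt{\ln k}$, then $|U|\,|U'|\le k^{-4}|Q|^2$.
\end{lemma}
\begin{proof}
Replace each $\xi\in Q$ by the cell $(\xi+(0,1)^k)/k$. This gives two subsets of the unit cube, of volumes $|U|/|Q|$ and $|U'|/|Q|$, at distance at least $(\rho-\sqrt k)/k\ge2\sqrt{\ln k}$. The Gaussian distribution function, applied to each coordinate, is $\frac12$-Lipschitz and maps the Gaussian measure to the uniform one. The preimages of the two sets are therefore at distance at least $4\sqrt{\ln k}$, and Maurey's inequality applies.
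\end{proof}

\section{Broadcast with fixed probabilities}\label{sec:fixed}
We first determine what can be obtained, in the worst case, by giving each node of the CBGA its own probability and weight.

\begin{proposition}[Fixed probabilities]\label{prop:fixed}
On every graph, $\Gfix\ge\gamma_*/(2e(\Delta+1))$. For every $\Delta\ge4$, there are arbitrarily large Abelian Cayley graphs of degree $\Delta$ with $\Gfix\le3\gamma_*/(\Delta-1)$.
\end{proposition}
\begin{proof}
Let every node transmit with probability $p=1/(\Delta+1)$, and let $q_u=\frac12(1-p)^{\Delta-\deg u}$. On every edge, $\bar P_{uv}=\frac12p(1-p)^\Delta\ge1/(2e(\Delta+1))$. Since the entries of a stochastic matrix are at most $1$, the first claim follows from Lemma~\ref{lem:msa}(ii).

For the second claim, let $m=\Delta-1$ and $n\ge4$. On $\Z_n\times\Z_m$, make each set $C_s=\{s\}\times\Z_m$ a clique, and join $(s,a)$ to $(s\pm1,a)$. Let $W$ be the mean of two matrices: the one which averages each clique, and the simple random walk in the coordinate $s$. Its eigenvalues are $(\alpha+\cos(2\pi l/n))/2$ with $\alpha\in\{0,1\}$ and $l\in\Z_n$, and the eigenvalue $1$ is simple. Hence $\gamma_*\ge\sin^2(\pi/n)$.

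Consider now a symmetric collision algorithm with fixed probabilities $p_v$, and put $a_s=\sum_{v\in C_s}p_v$. A node of $C_s$ hears its neighbor $v\in C_{s+1}$ only if $v$ transmits and all of $C_s$ is silent, which has probability at most $p_ve^{-a_s}$. So the total weight which $\bar P$ gives to the edges between $C_s$ and $C_{s+1}$ is at most $a_{s+1}e^{-a_s}$. By symmetry it is also at most $a_se^{-a_{s+1}}$. Taking the geometric mean, it is at most $1/e$. The test function $f_{(s,a)}=e^{2\pi\mathrm is/n}\in\mathbb C\cong\R^2$ then gives $\gamma(\bar P)\le4\sin^2(\pi/n)/(em)$, and we conclude by Lemma~\ref{lem:msa}(i).
\end{proof}

\section{Broadcast with scheduled probabilities}\label{sec:scheduled}
In this section we construct the distribution $\nu$. We then obtain the rate of the SBGA in Subsection~\ref{sec:rate}, and the rate and error of the FBGA in Subsection~\ref{sec:error}.

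\subsection{Rate of convergence}\label{sec:rate}
One cannot hope to imitate a given $W$ edge by edge. On the complete graph, at most one edge of a perfect matching carries a message in each slot. However, a neighbor which prevents a node from hearing the intended sender is itself a possible sender. We shall choose $A$ and $B$ so that all possible senders are almost as useful as the intended one. Then it no longer matters whom a node hears.

\begin{lemma}\label{lem:key}
Let $W$ be symmetric, stochastic and adapted to $\G$, and let $f:\V\to\R^r$. There is a pattern $\pi$ with $\Q_\pi(f)\ge\Q_W(f)/K$.
\end{lemma}
\begin{proof}
We may assume $\Q_W(f)>0$. Write $|uv|=\|f_u-f_v\|$, and $\mathfrak m(M)=\sum_{e\in M}|e|^2$ for a set of edges $M$.

\smallskip\noindent{\em Step 1: a matching.}
Scan the edges of positive length from the longest to the shortest, and put an edge in $M_0$ if it is disjoint from those already chosen. Let $y_u=|e|^2$ if $u$ is an endpoint of $e\in M_0$, and $y_u=0$ if $u$ is unmatched. Every edge satisfies $|uv|^2\le y_u+y_v$. Since $W$ is stochastic,
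$$\Q_W(f)\le\sum_uy_u=2\,\mathfrak m(M_0).$$

\smallskip\noindent{\em Step 2: separating the scales.}
Let $j(e)=\lfloor\log_2|e|\rfloor$. Split $M_0$ according to $j(e)$ modulo $\ell$, and choose a class $M_1$ with $\mathfrak m(M_1)\ge\mathfrak m(M_0)/\ell$. Discard every $e\in M_1$ which has an endpoint adjacent to an endpoint of some $e'\in M_1$ with $j(e')>j(e)$. In that case
$$|e|<2^{j(e)+1}\le2^{1-\ell}|e'|\le|e'|/\Delta,$$
and each $e'$ is responsible for at most $2\Delta$ discarded edges. The set $M_2$ of remaining edges thus has $\mathfrak m(M_2)\ge(1-2/\Delta)\mathfrak m(M_1)\ge\mathfrak m(M_1)/2$.

Let $U$ be the set of endpoints of $M_2$, and put $r_u=2^{j(e)}$ if $u$ is an endpoint of $e\in M_2$. By construction, adjacent nodes of $U$ have the same value of $r_u$.

\smallskip\noindent{\em Step 3: choosing the two sides.}
Call an edge $uv$ with $u,v\in U$ {\em short} if $|uv|^2<r_u^2/(64\ell)$. Let $\zeta$ be a standard Gaussian vector, and let $\tau$ be independent of it and uniform on $[0,1)$. Give each $u\in U$ the phase
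$$\phi_u=\tau+\langle\zeta,f_u\rangle/r_u\pmod 1 .$$
For adjacent $u,v\in U$, the difference $\phi_u-\phi_v$ equals, modulo $1$, the centered Gaussian variable $Z_{uv}=\langle\zeta,f_u-f_v\rangle/r_u$, of standard deviation $|uv|/r_u$. Let $M_3$ be the set of $e\in M_2$ such that
\begin{enumerate}
\item[(a)] one endpoint of $e$ has phase in $[0,\frac14)$ and the other in $[\frac12,\frac34)$;
\item[(b)] $|Z_{uv}|\le\frac14$ for every short edge $uv$ which meets $e$.
\end{enumerate}
For $e=uv\in M_2$, the phase $\phi_u$ is uniform and independent of $Z_{uv}$, whose standard deviation $s$ is at least $1$. The density of $Z_{uv}$ modulo $1$ is
$$1+2\sum_{n\ge1}e^{-2\pi^2n^2s^2}\cos(2\pi ny)\ge\tfrac89,\qquad y\in[0,1).$$
So (a) has probability at least $\frac89\cdot\frac18=\frac19$. By the Gaussian tail bound, (b) fails with probability at most $2\Delta\cdot2e^{-2\ell}\le2(2/e^2)^\ell<\frac1{18}$. Hence $\Exp[\mathfrak m(M_3)]\ge\mathfrak m(M_2)/18$. Since $M_3\subseteq M_2$, we have
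$$\mathfrak m(M_3)\ge\mathfrak m(M_2)/32$$
with probability at least $\frac1{18}-\frac1{32}>\frac1{50}$. Fix such an outcome.

Let $A$ and $B$ be the endpoints of $M_3$ with phases in $[0,\frac14)$ and in $[\frac12,\frac34)$, respectively. Any edge $uv$ between $A$ and $B$ has $|Z_{uv}|>\frac14$. By (b), it is not short.

\smallskip\noindent{\em Step 4: saturation.}
Let $\pi=(A,B,\lambda)$ be given by Lemma~\ref{lem:scaling}. Each $e\in M_3$ has an endpoint $u$ with $\kappa_u>1/2$. As $|e|<2r_u$,
$$\sum_{v\in\neigh_u}w^\pi_{uv}|uv|^2\ge\frac12\cdot\frac{r_u^2}{64\ell}\ge\frac{|e|^2}{512\,\ell}.$$
These endpoints are distinct, so summing over $e\in M_3$ counts every edge at most twice. Therefore
$$\Q_\pi(f)\ge\frac{\mathfrak m(M_3)}{1024\,\ell}\ge\frac{\Q_W(f)}{1024\,\ell\cdot32\cdot2\cdot\ell\cdot2}=\frac{\Q_W(f)}K .$$
\end{proof}

The pattern of Lemma~\ref{lem:key} depends on $f$. Duality removes this dependence.

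\begin{theorem}[Emulation under collisions]\label{th:upper}
Let $\G$ be any connected symmetric graph with degrees at most $\Delta$, and let $W$ be any symmetric stochastic matrix adapted to $\G$. There is a distribution $\nu$ on patterns such that
\begin{equation}\label{eq:dom}
\sum_\pi\nu(\pi)L_\pi\succeq\frac{I-W}K .
\end{equation}
The corresponding SBGA satisfies
$$I-\bar P\succeq\frac{I-W}{12K\ell},\qquad \Exp[d(t)]\le\Big(1-\frac{\gamma(W)}{12K\ell}\Big)^td(0).$$
In particular, $\Pi(\G)\le24K\ell=O(\log^3\Delta)$.
\end{theorem}
\begin{proof}
There are finitely many patterns. Consider the function
$$(\nu,X)\mapsto\sum_\pi\nu(\pi)\trace\big(X(L_\pi-K^{-1}L_W)\big),$$
where $X$ ranges over the positive semidefinite matrices of trace one. It is bilinear, and both domains are convex and compact. Every $X$ is the Gram matrix of some $f$, so by Lemma~\ref{lem:key} the maximum over $\nu$ is nonnegative for every $X$. By the minimax theorem, a single $\nu$ makes the function nonnegative for all $X$, which is~\eqref{eq:dom}. The other claims follow from~\eqref{eq:mean} and Lemma~\ref{lem:msa}, taking $\gamma(W)=\gamma_*$ for the last one.
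\end{proof}

\begin{remark}[Computing the schedule]
The bounds on the speed use only the spectral gap of the left-hand side of~\eqref{eq:dom}. For this purpose, a schedule can be found by the matrix multiplicative weights method~\cite{AK}. Work on $\1^\perp$, let $\gamma=\gamma(W)>0$, and put $S_0=0$. Given $S_{n-1}$, apply Lemma~\ref{lem:key} to the Gram matrix $X_n=e^{-S_{n-1}}/\trace e^{-S_{n-1}}$. This takes at most $50$ trials on average, and gives $\pi_n$ with $\trace(X_nL_{\pi_n})\ge\gamma/K$. Put $S_n=S_{n-1}+L_{\pi_n}/2$.

We have $0\preceq L_{\pi_n}/2\preceq I$, and $e^{-y}\le1-y/2$ on $[0,1]$. The Golden--Thompson inequality $\trace e^{Y+Y'}\le\trace(e^Ye^{Y'})$ for symmetric matrices thus gives
$$\trace e^{-S_n}\le\Big(1-\frac\gamma{4K}\Big)\trace e^{-S_{n-1}}.$$
For $T=\lceil8K\gamma^{-1}\ln N\rceil$, the least eigenvalue of $S_T$ is at least $T\gamma/(8K)$. Hence the uniform distribution on $\pi_1,\dots,\pi_T$ has gap at least $\gamma/(4K)$. An optimal $W$ solves a semidefinite program~\cite{BDX}, and $\gamma_*\ge N^{-3}$, so $T$ is polynomial in $N$.
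\end{remark}

\subsection{Asymptotical error}\label{sec:error}
Following~\cite{FF}, an algorithm is {\em asymptotically unbiased} on a sequence of graphs if, for i.i.d.\ initial values of unit variance, the mean square distance between its limit and the initial average tends to zero. We shall use the Efron--Stein inequality~\cite[Theorem~3.1]{BLM} in the following form. If $Z$ is a function of independent Bernoulli variables with parameters $p_i$, and $\partial_iZ$ is its increment when the $i$-th variable passes from $0$ to $1$, then $\Var Z\le\sum_ip_i(1-p_i)\Exp[(\partial_iZ)^2]$.

\begin{theorem}[Speed and error of FBGA]\label{th:frames}
Let $\G$ be any connected symmetric graph with degrees at most $\Delta$. Let $\nu$ satisfy~\eqref{eq:dom} for a matrix $W$ with $\gamma(W)=\gamma_*$, and let $q\in(0,1]$. For every $x(0)$ and every number of frames $n$, the FBGA satisfies
\begin{align}
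\Exp[d(2\ell n)]&\le\Big(1-\frac{q\gamma_*}{12K}\Big)^nd(0),\label{eq:fspeed}\\
\Exp\big[(\xave(2\ell n)-\xave(0))^2\big]&\le\frac{2q\Delta}N\,d(0).\label{eq:ferror}
\end{align}
Almost surely $x(t)\to x_\infty\1$, where $\Exp[x_\infty]=\xave(0)$ and $\Var x_\infty\le2q\Delta\,d(0)/N$. In particular, the FBGA is asymptotically unbiased whenever $q\Delta=o(N)$.
\end{theorem}
\begin{proof}
Subtracting a constant, we assume $\xave(0)=0$. Let $y(h)=x(h\ell)$ be the state after $h$ half-frames, and write $y(h+1)=P_hy(h)$. Let $\mathcal F_h$ be generated by the whole sequence of patterns and by the transmissions of the first $h$ half-frames, and let $\bar P_h=\Exp[P_h|\mathcal F_h]$. During a half-frame, the states on the transmitting side do not change, and each node of the other side listens once. So~\eqref{eq:diss} applies to $P_h$, conditionally on $\mathcal F_h$.

\smallskip\noindent{\em A martingale.}
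Let $\pi=(A,B,\lambda)$ be the pattern of the current frame, and put $w=\frac q6w^\pi$. Define $\mu(h)=\1$ for even $h$, and for odd $h$
$$\mu_u(h)=\begin{cases}1-\sum_vw_{uv}&u\in A,\\ 1+\sum_vw_{uv}&u\in B,\\ 1&\text{otherwise.}\end{cases}$$
All these numbers are positive. In both halves of the frame, a node $u$ of the listening side has $c_u:=\mu_u(h+1)q_u=q/(6s_u)\le q/2$. Writing $r_{uv}=s_uw^\pi_{uv}$ for the probability~\eqref{eq:success}, we get
\begin{equation}\label{eq:flow}
\mu_u(h+1)(\bar P_h)_{uv}=c_ur_{uv}=w_{uv},\qquad v\in\neigh_u .
\end{equation}
Thus, multiplying $\mu(h+1)^*$ by $\bar P_h$ subtracts $\sum_vw_{uv}$ at each node $u$ of the listening side, and adds the analogous sum at each node of the transmitting side. In both halves, the result is
\begin{equation}\label{eq:inv}
\mu(h+1)^*\bar P_h=\mu(h)^* .
\end{equation}
Hence $Z_h=\mu(h)^*y(h)$ is a martingale, with $Z_0=0$ and $Z_{2n}=N\xave(2\ell n)$.

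\smallskip\noindent{\em Dissipation.}
Let $H_h=\sum_u\mu_u(h)y_u(h)^2$. Multiply~\eqref{eq:diss} by $\mu_u(h+1)$, sum over $u$, and use~\eqref{eq:flow} and~\eqref{eq:inv}. This gives
\begin{equation}\label{eq:H}
\Exp[H_{h+1}|\mathcal F_h]\le H_h-\tfrac12\Q_w(y(h)).
\end{equation}
Apply this for $h=0$ and $h=1$, and average over the first pattern. By~\eqref{eq:dom},
$$N\,\Exp[d(2\ell)]\le\Exp[H_2]\le\Big(1-\frac{q\gamma_*}{12K}\Big)Nd(0).$$
This holds for every initial state and the frames are i.i.d., so~\eqref{eq:fspeed} follows.

\smallskip\noindent{\em Fluctuations.}
Condition on $\mathcal F_h$ and write $y=y(h)$. Up to a constant, $Z_{h+1}$ is the sum of $c_u(y_v-y_u)$ over the pairs such that $u$ hears $v$ in the slot in which $u$ listens. It is a function of the independent decisions $(v,\theta)$ of the nodes $v$ to transmit in the slots $\theta$, and
$$\partial_{(v,\theta)}Z_{h+1}=\sum_{u\in\neigh_v:\ \lambda_u=\theta}c_uD_{uv}.$$
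Here $D_{uv}=y_v-y_u$ if no neighbor of $u$ other than $v$ transmits in slot $\lambda_u$. If exactly one such neighbor $v'$ does, then $D_{uv}=y_u-y_{v'}$. Otherwise $D_{uv}=0$. The probability $p$ of the decision $(v,\lambda_u)$ is at most $\lambda_u\lambda_v$, and
$$p(1-p)\Exp[D_{uv}^2]=(1-p)\,r_{uv}(y_u-y_v)^2+p\sum_{v'\in\neigh_u\setminus\{v\}}r_{uv'}(y_u-y_{v'})^2 .$$
As $\kappa_u\le1$, the sum of this quantity over $v\in\neigh_u$ is at most $2\sum_vr_{uv}(y_u-y_v)^2$. The expression for $\partial_{(v,\theta)}Z_{h+1}$ has at most $\Delta$ terms. The Efron--Stein and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:var}
\Var(Z_{h+1}|\mathcal F_h)\le2\Delta\sum_uc_u^2\sum_{v\in\neigh_u}r_{uv}(y_u-y_v)^2\le q\Delta\,\Q_w(y(h)),
\end{equation}
where $u$ runs over the listening side.

\smallskip\noindent{\em Conclusion.}
By~\eqref{eq:H} and~\eqref{eq:var}, $Z_h^2+2q\Delta H_h$ is a supermartingale. Hence $\Exp[Z_h^2]\le2q\Delta H_0=2q\Delta Nd(0)$, which proves~\eqref{eq:ferror}. The intervals $[\min_ux_u(t),\max_ux_u(t)]$ are nested, and by~\eqref{eq:fspeed} their lengths tend to zero almost surely. This defines $x_\infty$, and the claims on its moments follow by bounded convergence. For i.i.d.\ initial values of unit variance $\Exp[d(0)]\le1$, which gives the last claim.
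\end{proof}

The parameter $q$ trades speed against precision, and we can now quantify this on any topology.

\begin{corollary}[Time to a given precision]\label{cor:time}
Let $\varepsilon\in(0,1)$ and $q=\min\{1,\varepsilon N/(4\Delta)\}$. The FBGA of Theorem~\ref{th:frames} achieves $N^{-1}\Exp\|x(t)-\xave(0)\1\|^2\le\varepsilon\,d(0)$ at a time
$$t=O\left(\Big(1+\frac\Delta{\varepsilon N}\Big)\frac{\log^3\Delta}{\gamma_*}\log\frac2\varepsilon\right).$$
\end{corollary}
\begin{proof}
We have $N^{-1}\|x(t)-\xave(0)\1\|^2=d(t)+(\xave(t)-\xave(0))^2$. After $\lceil12K(q\gamma_*)^{-1}\ln(2/\varepsilon)\rceil$ frames, each of the two terms has mean at most $\varepsilon d(0)/2$.
\end{proof}

\begin{example}[Expanders]
Suppose that every set $S$ of at most $N/2$ nodes has at least $\psi|S|$ neighbors outside $S$. Then $\gamma_*\ge c\,\psi^2/\log N$ for an absolute constant $c>0$~\cite[Theorem~A]{OZ}. For fixed $\psi$ and $\varepsilon$, Corollary~\ref{cor:time} gives a time $O(\log^4N)$, however large and irregular the degrees are.
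\end{example}

\section{Networks with a high price of interference}\label{sec:lower}
The proof of Theorem~\ref{th:upper} loses a logarithm three times: in the choice of $\theta$, in the choice of a scale, and in the Gaussian projection. We now build a graph which forces the three losses together.

\subsection{The graphs}
Fix $k\ge3$, and let $Q$ and $\rho$ be as in Lemma~\ref{lem:conc}. Put
$$b=k^2,\qquad m=\lceil k\ln k\rceil,\qquad\ball=\{\delta\in\Z^k:\|\delta\|\le\rho\}.$$
A {\em label} of {\em level} $j\in\{0,\dots,k-1\}$ is a tuple
$$\alpha=(\xi,\xi',z,i,c)\in Q\times Q\times\{0,1\}^m\times\{0,\dots,m-1\}\times\{1,\dots,b^{2(k-1-j)}\}.$$
We call $z$ its {\em word}. The only role of $c$ is to make the number of labels of level $j$ equal to $\Lambda_j=b^{-2j}\Lambda_0$.

Let $n$ be large, depending on $k$. For every {\em position} $g\in\Z_n^k$, level $j$ and label $\alpha$ of that level, the graph $\G_{k,n}$ has two nodes $\X(g,j,\alpha)$ and $\Y(g,j,\alpha)$. It is bipartite, and $\X(g,j,\alpha)$, with $\alpha=(\xi,\xi',z,i,c)$, is joined to $\Y(g+\delta,j',\alpha')$ by
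\begin{itemize}
\item a {\em near} edge, if $j'=j$, $\delta\in b^j\ball$, and the word of $\alpha'$ has the same first $i$ letters as $z$;
\item a {\em cross} edge, if $j'<j$ and $\delta\in b^{j'}\ball$;
\item a {\em far} edge, if $j'=j$, $\alpha'=\alpha$, $\delta=\pm b^j(\xi-\xi')$, and the two nodes are not joined by a near edge.
\end{itemize}
For large $n$, each edge $e$ determines its {\em displacement} $\delta(e)\in\Z^k$.

Each position carries $F=2\sum_j\Lambda_j\le4\Lambda_0$ nodes, where $\Lambda_0=k^{2k}2^mm\,b^{2(k-1)}$. The neighbors of a node occupy at most $k(2\rho+1)^k+2$ positions. Hence, for an absolute constant $C_0$ and for all large $n$, the largest degree $\Delta_k$ does not depend on $n$ and satisfies
\begin{equation}\label{eq:degree}
\Delta_k\le k^{C_0k}.
\end{equation}

\subsection{Rate without collisions}
Without collisions, all far edges can work at once, and the $k$ levels contribute equally.

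\begin{lemma}\label{lem:free}
For $n$ large enough, $\G_{k,n}$ is connected and $\gamma_*\ge\frac{k^3}{336}\big(\frac{2\pi}n\big)^2$.
\end{lemma}
\begin{proof}
Give weight $1/(2\Delta_k)$ to every edge. For every $(g,j,\alpha)$ and each sign, add $1/4$ to the weight of the edge between $\X(g,j,\alpha)$ and $\Y(g\pm b^j(\xi-\xi'),j,\alpha)$. The weights at a node sum to at most $1$, so they define a symmetric stochastic matrix $W$.

Since $W$ commutes with the translations of $\Z_n^k$, the Fourier transform splits $I-W$ into blocks indexed by $\omega\in\frac{2\pi}n\Z^k\cap(-\pi,\pi]^k$. The block $\omega$ has the Hermitian form
$$\widehat\Q_\omega(\varphi)=\sum_{e=uv}W_{uv}\,\big|\varphi_u-e^{\mathrm i\langle\omega,\delta(e)\rangle}\varphi_v\big|^2,\qquad\varphi\in\mathbb C^F .$$
Here $u$ runs over the $\X$-nodes at position $0$, $v$ runs over their neighbors, and $\varphi$ does not depend on the position. For a given $\omega$, this form is independent of $n$.

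The $F$ nodes at one position induce a connected graph. Indeed, within a level, an $\X$-node with $i=0$ is adjacent to all $\Y$-nodes, and every $\X$-node is adjacent to the $\Y$-node with the same label. Different levels are joined by cross edges. So, for some $\eta>0$ independent of $n$, the weights $1/(2\Delta_k)$ contribute at least $\eta\|\varphi-\varphi_{\rm ave}\1\|^2$ to the form. For the additional weights, we use
\begin{align*}
\tfrac14\big(|a-e^{\mathrm i\chi}a'|^2+|a-e^{-\mathrm i\chi}a'|^2\big)
&\ge\tfrac12(1-|\cos\chi|)(|a|^2+|a'|^2)\\
&\ge\tfrac14\sin^2\chi\,(|a|^2+|a'|^2).
\end{align*}
Writing $\epsilon_v=\frac14\sin^2(b^j\langle\omega,\xi-\xi'\rangle)$ for a node $v$ of level $j$ and label $(\xi,\xi',z,i,c)$, we obtain
\begin{equation}\label{eq:bloch}
\widehat\Q_\omega(\varphi)\ge\eta\|\varphi-\varphi_{\rm ave}\1\|^2+\sum_v\epsilon_v|\varphi_v|^2 .
\end{equation}

Choose $\omega_0>0$, independent of $n$, so that $\frac18b^{2j}\langle\omega,\xi-\xi'\rangle^2\le\epsilon_v\le\eta$ for all $v$ whenever $\|\omega\|\le\omega_0$. Suppose $0<\|\omega\|\le\omega_0$. The mean of $\langle\omega,\xi-\xi'\rangle^2$ over $Q\times Q$ is $(k^2-1)\|\omega\|^2/6\ge k^2\|\omega\|^2/7$. The mean $\bar\epsilon$ of the $\epsilon_v$ thus satisfies
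$$\eta\ge\bar\epsilon\ge\frac1{4\Lambda_0}\sum_{j=0}^{k-1}2\Lambda_j\,\frac{b^{2j}k^2\|\omega\|^2}{56}=\frac{k^3\|\omega\|^2}{112}.$$
From $|\varphi_{\rm ave}|^2\le2|\varphi_v|^2+2|\varphi_v-\varphi_{\rm ave}|^2$ and~\eqref{eq:bloch}, we get $F\bar\epsilon\,|\varphi_{\rm ave}|^2\le2\widehat\Q_\omega(\varphi)$. Hence
$$\|\varphi\|^2=F|\varphi_{\rm ave}|^2+\|\varphi-\varphi_{\rm ave}\1\|^2\le3\widehat\Q_\omega(\varphi)/\bar\epsilon .$$
As $\|\omega\|\ge2\pi/n$, all eigenvalues of this block are at least $\frac{k^3}{336}(2\pi/n)^2$.

On the compact set $\{\omega\in[-\pi,\pi]^k:\|\omega\|\ge\omega_0\}$ the form is positive definite. Indeed, a null vector is constant by~\eqref{eq:bloch}, and it must vanish because every coordinate vector is the displacement of a near edge of level $0$. So the eigenvalues of these blocks are bounded below by a positive number independent of $n$. Finally, the block $\omega=0$ has a simple eigenvalue $0$, and its other eigenvalues are at least $\eta$. Both claims follow for large $n$.
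\end{proof}

\subsection{Rate with collisions}
\begin{lemma}[Receptions in one slot]\label{lem:count}
Let $\act$ be any set of nodes of $\G_{k,n}$.
\begin{enumerate}
\item[(i)] If $a_j$ is the number of $\X$-nodes of level $j$ which hear through a near edge, then $\sum_jb^{2j}a_j\le2\Lambda_0n^k/m$.
\item[(ii)] For each level $j$, at most $2k^{-4}\Lambda_jn^k$ of its $\X$-nodes hear through a far edge. The same holds for its $\Y$-nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix a position $g$, and let $\mathcal S_j$ be the set of transmitting $\Y$-nodes of level $j$ with position in $g+b^j\ball$. If all $\mathcal S_j$ are empty, no $\X$-node at $g$ hears through a near edge. Otherwise, let $j$ be the least level with $\mathcal S_j\ne\emptyset$. An $\X$-node at $g$ of lower level has no transmitting near neighbor, and one of higher level has a transmitting cross neighbor. So only the level $j$ can hear through near edges.

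A node $\X(g,j,\alpha)$ does so only if exactly one element of $\mathcal S_j$ has a word with the same first $i$ letters as $z$. For $v\in\mathcal S_j$, let $i_v\in\{0,\dots,m-1\}$ be the least length of a prefix of its word which no other element of $\mathcal S_j$ shares. We ignore $v$ if there is none. Let $C_v$ be the set of words which begin with this prefix. If two sets $C_v$ and $C_{v'}$ met, one would contain the other, and hence the words of both $v$ and $v'$, which is excluded. So these sets are disjoint, and $\sum_v2^{-i_v}\le1$. The fraction of labels which hear through a near edge is therefore at most
$$\frac1m\sum_v\sum_{i\ge i_v}2^{-i}\le\frac2m .$$
Since $b^{2j}\Lambda_j=\Lambda_0$, summing over $g$ proves (i).

(ii) Fix $j$ and a word $z$. Let $S$ be the set of positions of the transmitting $\Y$-nodes with level $j$ and word $z$, and let $S'$ be the complement of $S+b^j\ball$. Suppose that $\X(g,j,\alpha)$, with word $z$, hears through a far edge. Then $g\pm b^j(\xi-\xi')\in S$ for one of the signs. Moreover $g\in S'$, because otherwise a near neighbor would be transmitting too.

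Let $g,\xi,\xi'$ be independent and uniform. Then $g_0=g-b^j\xi'$ is independent of $(\xi,\xi')$. Given $g_0$, the event $\{g+b^j(\xi-\xi')\in S,\ g\in S'\}$ says that $\xi\in U$ and $\xi'\in U'$, where
$$U=\{\xi\in Q:g_0+b^j\xi\in S\},\qquad U'=\{\xi'\in Q:g_0+b^j\xi'\in S'\}.$$
By the definition of $S'$, these two sets are at distance greater than $\rho$. By Lemma~\ref{lem:conc}, the event has probability at most $k^{-4}$. The other sign is treated by exchanging $\xi$ and $\xi'$. Summing over $z,i,c$ proves the claim for the $\X$-nodes. The argument uses only edges between nodes with the same level and word, and their definition is symmetric in $\X$ and $\Y$. So it applies to the $\Y$-nodes as well.
\end{proof}

\begin{lemma}\label{lem:coll}
Every collision algorithm on $\G_{k,n}$ with doubly stochastic mean has $\gamma(\bar P)\le28\big(\frac{2\pi}n\big)^2$.
\end{lemma}
\begin{proof}
Let $w=(\bar P+\bar P^*)/2$, so that $\gamma(\bar P)=\gamma(w)$, and let $M=\Lambda_0n^k\le N/2$. For $u\ne v$ we have $\bar P_{uv}\le\Pr[u\text{ hears }v]$.

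Let $t_j$ be the total $w$-weight of the edges whose $\Y$-endpoint has level $j$. Since $\bar P$ is doubly stochastic, $\sum_{u\ne v}w_{uv}=\sum_{u\ne v}\bar P_{uv}$ for all $v$. So $t_j$ is at most the expected number of nodes which hear a $\Y$-node of level $j$. Those which do so through a cross edge are $\X$-nodes of higher level, of which there are at most $2b^{-2}\Lambda_jn^k=2k^{-4}\Lambda_jn^k$. By Lemma~\ref{lem:count}, we get $t_j\le\Exp[a_j]+4k^{-4}\Lambda_jn^k$ and
$$\sum_jb^{2j}t_j\le M\Big(\frac2m+\frac4{k^3}\Big)\le\frac{6M}{k\ln k}.$$
A near or cross edge whose $\Y$-endpoint has level $j$ has $\|\delta(e)\|^2\le b^{2j}\rho^2$. The far edges of level $j$ have $\|\delta(e)\|^2\le b^{2j}k^3$, and total $w$-weight at most $2k^{-4}\Lambda_jn^k$ by Lemma~\ref{lem:count}(ii). Since $\rho^2=9k^2\ln k$,
$$\sum_ew_e\|\delta(e)\|^2\le\rho^2\,\frac{6M}{k\ln k}+2M\le56\,kM .$$
To a node $u$ at position $g$, assign $f_u=(e^{2\pi\mathrm ig_1/n},\dots,e^{2\pi\mathrm ig_k/n})\in\mathbb C^k\cong\R^{2k}$. Then $\sum_uf_u=0$ and $\sum_u\|f_u\|^2=kN\ge2kM$, while $\|f_u-f_v\|\le\frac{2\pi}n\|\delta(uv)\|$ on every edge. Hence $\gamma(w)\le\Q_w(f)/\sum_u\|f_u\|^2\le28(2\pi/n)^2$.
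\end{proof}

\begin{theorem}[Worst-case price of interference]\label{th:lower}
There are absolute constants $c,C>0$ such that, for all sufficiently large $\Delta$,
$$c\left(\frac{\log\Delta}{\log\log\Delta}\right)^3\le\sup_\G\Pi(\G)\le C\log^3\Delta,$$
where the supremum is over the connected symmetric graphs with degrees at most $\Delta$. The lower bound is attained on graphs with arbitrarily many nodes.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. Let $k$ be the largest integer with $k^{C_0k}\le\Delta$, so that $k=\Theta(\log\Delta/\log\log\Delta)$. By~\eqref{eq:degree}, the degrees of $\G_{k,n}$ are at most $\Delta$. For all large $n$, Lemmas~\ref{lem:msa}, \ref{lem:free} and~\ref{lem:coll} give
$$\Gfree\ge\frac{k^3}{672}\Big(\frac{2\pi}n\Big)^2,\qquad\Gcoll\le56\Big(\frac{2\pi}n\Big)^2 .$$
Hence $\Pi(\G_{k,n})\ge k^3/37632$.
\end{proof}

\begin{remark}[Non-symmetric algorithms]
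Lemma~\ref{lem:coll} only assumes that the average is preserved in expectation. If $x(0)$ attains the minimum which defines $\gamma(\bar P)$, then $\Exp\|\Omega x(1)\|^2\ge(x(0)^*\bar Px(0))^2\ge1-2\gamma(\bar P)$. So the loss of order $k^3$ affects the one-step contraction factor of all these collision algorithms. We make no claim about their asymptotic rate $R$ when $\bar P$ is not symmetric.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to a factor $(\log\log\Delta)^3$, the worst-case slowdown which collisions impose on symmetric i.i.d.\ averaging algorithms. The robustness suggested in~\cite{FF} holds on every connected symmetric network, in the sense that the slowdown is $O(\log^3\Delta)$, provided the broadcasting probabilities are scheduled. With fixed probabilities the slowdown can be of order $\Delta$, already on Abelian Cayley graphs. When the slots are grouped into frames, the same speed comes with an error of order at most $\Delta/N$.

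Some limitations should be kept in mind. We have not optimized the constants, and the bound of Theorem~\ref{th:upper} improves on that of Proposition~\ref{prop:fixed} only for very large degrees. The lower bound concerns i.i.d.\ algorithms, not arbitrary time-varying protocols or protocols with additional memory. The upper bound uses the fact that every interferer is a neighbor with which values can be exchanged, so it does not cover directed graphs or interference from beyond the communication range. It would be interesting to remove the $\log\log\Delta$ gap, and to know whether the nodes can learn a good schedule by themselves over the collision channel.

\end{document}
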